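\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title[Limits of monotone shock models]{Limits of monotone shock models: Bell inequalities for patchwork copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study the copulas that are limits of shock models in which arbitrarily many independent shocks are combined by maxima, minima, or other nondecreasing linking functions. Iteration of shock transformations leads to patchworks of the product copula, in which the mass of each cell of a finite grid is rearranged according to a cell copula. Our main result is that, in any dimension, such a patchwork can be a limit of monotone shock models only if its cell copulas are margins of a single random array, so that they obey all Bell inequalities. We also prove the following. (1) For extreme-value cell copulas this condition is sufficient as well. (2) All bivariate patchworks with Cuadras--Aug\'e cells are associated, but deciding which of them are limits of monotone shock models is NP-complete. The bivariate limits are nowhere dense among associated copulas. (3) In contrast, if one of two components is linked by maxima only, the limits are exactly the left tail decreasing copulas. The main tool is a stability property of the equality case of Harris's inequality that is uniform in the number of shocks.
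\end{abstract}

\keywords{Copula; shock models; maxmin copulas; association; patchwork copulas; Bell inequalities}
\subjclass[2020]{Primary: 60E05; Secondary: 60E15, 62H05}

\maketitle

\section{Introduction}

A common shock is one of the simplest explanations of dependence between the components of a system. The dependence it creates is recorded by a copula; we refer to \cite{Nels,DuSe} for the general theory.

Copulas of shock models go back to Marshall and Olkin \cite{MaOl} and Marshall \cite{Mars}, who link all components to the shocks in the same way. The exchangeable models of this kind were characterized in \cite{MaScSc}. Durante, Girard, and Mazo \cite{DuGiMa} treated a global shock as a transformation of copulas. Asymmetric linkages, a maximum on one component and a minimum on the other, were introduced in \cite{OmRu} and developed in \cite{ViOm,DuOmOrRu,KoOm}. Our starting point is the paper of Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc, and Omladi\v{c} \cite{KKMO}. They prove that the iterates of the maxmin and the reflected maxmin transformation converge, although these maps need not be contractions, and that the limit is assembled from four rectangular pieces. They also propose to explain the similarity of this behavior to the one found in \cite{DuGiMa}.

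Behind these constructions is a general question: \emph{which copulas can be reached by applying more and more shocks, if both maxima and minima may be used?} This amounts to describing the class $\cS_d$ of $d$-copulas that are limits of laws of nondecreasing functions of independent random variables. By Harris's inequality these copulas are associated \cite{Harr,EsPrWa}. Kahn \cite{Kahn} found an associated law that has no exact representation of this kind, and Gladkov \cite{Glad} showed, by strengthening Harris's inequality, that it is not a limit either. That law lives on a five-point lattice which embeds in the plane, so association is known to be insufficient even for two components. Here we find an obstruction of another kind, which these inequalities cannot detect, and a large class of copulas for which it is the only one.

As an example, cut the unit square into four equal squares and give each of them mass $1/4$. Spread the mass uniformly over the upper right square, and uniformly along the increasing diagonal of each of the other three. Schematically, the copula is
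\begin{equation}\label{box}
\begin{array}{|c|c|}\hline M&\Pi\\ \hline M&M\\ \hline\end{array}
\end{equation}
where $M$ is the upper Fr\'echet--Hoeffding bound and $\Pi$ is the product copula. This copula is associated and satisfies Gladkov's inequalities. Now read the half of the unit interval in which a component falls as a \emph{setting}, and its position within that half as an \emph{outcome}. Each setting is independent of the whole other component, as in Bell's experiment \cite{Bell}. In a shock model with exactly this law, the shocks that determine one setting could have no effect on the other component. We could then switch the settings separately and define all four outcomes at once. The three copies of $M$ would make them equal, contradicting the copy of $\Pi$.

This argument does not pass to limits. The maximum and the minimum of many independent uniform shocks are almost independent, and yet both depend on every shock to the same extent. So an approximating model need not split into groups of shocks, even approximately.

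Our main result, Theorem \ref{thm:main}, says that the conclusion holds for limits nevertheless. If a patchwork of $\Pi$ over a finite grid belongs to $\cS_d$, then its cell copulas are compatible, i.e., they are margins of one random array. For extreme-value cells the converse holds (Theorem \ref{thm:ev}). For four Cuadras--Aug\'e cells the criterion is precisely the Clauser--Horne--Shimony--Holt inequality \cite{CHSH} in their parameters (Theorem \ref{thm:ca}). It follows that membership in $\cS_2$ is NP-hard, that it cannot be tested on a bounded number of vertical sections at a time, and that $\cS_2$ is nowhere dense among associated copulas (Corollary \ref{cor:hard}). If one of the two components is linked by maxima alone, the answer is simple and is given in Theorem \ref{thm:ltd}. We do not describe all of $\cS_d$; for general cells, compatibility is only a necessary condition.

In Section \ref{sec:models} we define the models and settle the case of one component linked by maxima. In Section \ref{sec:iteration} we extend the convergence theorem of \cite{KKMO} to general linking functions and all dimensions, which leads to patchworks with compatible cells. Section \ref{sec:stability} contains the stability lemma, and Section \ref{sec:main} the main theorem. The consequences for bivariate dependence properties are drawn in Section \ref{sec:properties}.

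\section{Shock models with monotone linkages}\label{sec:models}

By a \emph{shock model} we always mean a random vector
\[
  (U_1,\ldots,U_d)=(f_1(Z),\ldots,f_d(Z)),
\]
where $Z=(Z_1,\ldots,Z_n)$ has independent real coordinates and the Borel functions $f_j\colon\RR^n\to[0,1]$ are nondecreasing in each variable. The range is no restriction, since we may compose with the marginal distribution functions. We identify a copula with its probability measure, and denote by $\cS_d$ the set of $d$-copulas that are weak limits of laws of shock models. The number of shocks may grow along the sequence. For copulas weak and uniform convergence coincide, so $\cS_d$ is uniformly closed. Lebesgue measure is denoted by $\lambda$.

\medskip
\textbf{Remark.} The linking functions $\max$ and $\min$ already generate $\cS_d$. Indeed, we may take the shocks to be uniform. Averaging $f_j$ over small dyadic cubes then approximates the model by one whose shocks have finitely many values. A nondecreasing function $f\geqslant0$ on a finite grid satisfies $f(z)=\max_w\min_i f(w)\mathbf{1}\{z_i\geqslant w_i\}$, where $w$ runs over the grid.
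\medskip

A law is \emph{associated} if any two bounded nondecreasing Borel functions have nonnegative covariance. Shock models have this property and it is preserved by weak limits \cite{EsPrWa}. A bivariate copula is \emph{left tail decreasing} (LTD) if $C(u,v)/u$ is nonincreasing in $u$ for every $v$. Esary and Proschan \cite{EsPr} proved that LTD implies association. The following theorem gives a shock representation behind that implication.

\begin{theorem}\label{thm:ltd}
A bivariate copula $C$ is LTD if and only if it is a weak limit of laws of shock models in which $U_1=\max_i\varphi_i(Z_i)$ for some nondecreasing functions $\varphi_i$.
\end{theorem}

\begin{proof}
In such a model the event $\{U_1\leqslant u\}$ restricts each shock to a lower half-line. Given this event the shocks are still independent, and their laws increase stochastically with $u$. So $\PP(U_2\leqslant v\mid U_1\leqslant u)$ is nonincreasing in $u$, and this passes to the limit.

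Conversely, let $(U,V)$ have an LTD copula $C$ and fix $n$. Let $F_k$ and $G_k$ be the distribution functions of $V$ given $\lceil nU\rceil\leqslant k$ and given $\lceil nU\rceil=k$, respectively. They are continuous, and $kF_k=(k-1)F_{k-1}+G_k$. Since $F_k\leqslant F_{k-1}$, we get $G_k\leqslant F_{k-1}$ for $k\geqslant2$. Hence the nondecreasing map $t_k(v)=\max\{v,G_k^{-1}(F_{k-1}(v))\}$ sends the law $F_{k-1}$ to the law $G_k$.

Take independent shocks $V_1\sim F_1$ and $Z_2,\ldots,Z_n\in\{0,1\}$ with $\PP(Z_k=1)=1/k$. Put $K_1=1$ and
\[
 K_k=\max\{K_{k-1},kZ_k\},\qquad
 V_k=\begin{cases}t_k(V_{k-1}),&Z_k=1;\\ V_{k-1},&Z_k=0.\end{cases}
\]
These are nondecreasing functions of the shocks, because $t_k(v)\geqslant v$. By induction, $(K_k,V_k)$ has the law of $(\lceil nU\rceil,V)$ given $\lceil nU\rceil\leqslant k$. So $(K_n/n,V_n)$ is a model of the required form, and its law tends to $C$.
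\end{proof}

\section{Iterating shock transformations}\label{sec:iteration}

Let $Z$ be a random vector, and let $A_j(x,z)\in[0,1]$, $j=1,\ldots,d$, be Borel linking functions that are nondecreasing in $x\in[0,1]$. We assume that $A_j(X,Z)$ is uniform whenever $X$ is uniform and independent of $Z$. For a $d$-copula $C$, let $T(C)$ be the law of
\[
  (A_1(X_1,Z),\ldots,A_d(X_d,Z)),
\]
where $(X_1,\ldots,X_d)\sim C$ is independent of $Z$. Put
\[
 \theta_j(u,z)=\lambda\{x: A_j(x,z)\leqslant u\},\qquad
 E_j=\{u\in[0,1]:\theta_j(u,Z)=u\ \text{a.s.}\}.
\]
The next proof uses two classical devices, backward iteration of random maps \cite{DiFr} and Siegmund duality \cite{Sieg}.

\begin{theorem}\label{thm:iteration}
The sets $E_j$ are closed and contain $0$ and $1$. On one probability space there are random variables $V_{j,I}$, indexed by $j$ and by the component intervals $I$ of $[0,1]\setminus E_j$, such that $V_{j,I}$ is uniform on $I$ and the following holds. For every $d$-copula $C$ the iterates $T^{(m)}(C)$ converge uniformly to the law of the vector with components
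\[
  U_j=\begin{cases}X_j,&X_j\in E_j;\\ V_{j,I},&X_j\in I,\end{cases}
\]
where $(X_1,\ldots,X_d)\sim C$ is independent of the array $(V_{j,I})$.
\end{theorem}

\begin{proof}
Take independent copies $Z^1,Z^2,\ldots$ of $Z$, common to all components, and put $\Phi_{j,m}=A_j(\cdot,Z^1)\circ\cdots\circ A_j(\cdot,Z^m)$. The vector $(\Phi_{j,m}(X_j))_j$ has law $T^{(m)}(C)$. We show that each component converges almost surely, and we drop the index $j$.

The function $\theta(u,Z)$ is nondecreasing in $u$ and has mean $u$. So $\rho(u)=\EE|\theta(u,Z)-u|$ is continuous and vanishes at $0$ and $1$. Its zero set is $E$. The set $\{\Phi_m\leqslant u\}$ is an initial interval of $[0,1]$; denote its length by $S_m(u)$. Since $A(X,Z)$ has no atoms,
\[
  S_{m+1}(u)=\theta(S_m(u),Z^{m+1})\quad\text{a.s.}
\]
Thus $S_m(u)$ is a bounded martingale starting at $u$. Its limit $S_\infty(u)$ lies in $E$ a.s., because $\EE\rho(S_m(u))=\EE|S_{m+1}(u)-S_m(u)|\to0$.

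Almost surely $S_m(u)=u$ for all $m$ and all $u$ in a countable dense subset of $E$. It follows that $\Phi_m(x)=x$ whenever $x$ is a limit of points of $E$ from both sides. This covers all but countably many points of $E$.

Now let $I=(l,r)$ be a component of the complement. For rational $u\in I$, monotonicity gives $S_\infty(u)\in\{l,r\}$, and the value $r$ has probability $(u-l)/(r-l)$. So the supremum $V_I$ of the rational $u\in I$ with $S_\infty(u)=l$ is uniform on $I$. Let $x\in I$ and let $u\in I$ be rational. If $u<V_I$, then $S_m(u)\to l<x$, so eventually $\Phi_m(x)>u$. If $u>V_I$, then in the same way eventually $\Phi_m(x)\leqslant u$. Hence $\Phi_m(x)\to V_I$.
\end{proof}

\textbf{Remark.} The maxmin transformation $T_{\phi,\psi}$ is obtained, in the notation of \cite{KKMO} and with quasi-inverses, from a uniform $Z$ and
\[
 A_1(x,z)=\max\{\phi^{-1}(x),(\phi^*)^{-1}(z)\},\quad
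 A_2(x,z)=\min\{\psi^{-1}(x),\psi_*^{-1}(z)\}.
\]
Here $E_1$ and $E_2$ are the sets of fixed points of $\phi$ and $\psi$. Each of them has at most one gap, which accounts for the four rectangles of \cite{KKMO}. Symmetric linkages are covered by the same theorem.
\medskip

Suppose that the sets $E_j$ are finite and that we start from $\Pi$. The limit then has the following form, familiar from grid constructions of copulas \cite{BaMe}. For each $j$ fix points $0=e_{j,0}<\cdots<e_{j,k_j}=1$, and put $p_{j,a}=e_{j,a}-e_{j,a-1}$. To each multi-index $\ba=(a_1,\ldots,a_d)$ with $1\leqslant a_j\leqslant k_j$ assign a $d$-copula $C_\ba$. Choose independent indices $N_j$ with $\PP(N_j=a)=p_{j,a}$. Given $N=\ba$, draw $(\alpha_1,\ldots,\alpha_d)$ from $C_\ba$ and put $U_j=e_{j,a_j-1}+p_{j,a_j}\alpha_j$. We call the law of $U$ the \emph{patchwork} with \emph{cells} $C_\ba$. Throughout the paper this word refers to such a patchwork of $\Pi$ over a finite grid.

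Since each $\alpha_i$ is uniform given $N$, a patchwork is a copula, and
\begin{equation}\label{nosignal}
  U_i\ \text{is independent of}\ N_j\quad\text{for}\ i\neq j.
\end{equation}
For $d=2$, at the point $u=e_{1,a-1}+p_{1,a}s$, $v=e_{2,b-1}+p_{2,b}t$ with $s,t\in[0,1]$, we have
\begin{equation}\label{patch}
  C(u,v)=uv+p_{1,a}\,p_{2,b}\,\bigl(C_{ab}(s,t)-st\bigr).
\end{equation}
Conversely, a bivariate copula that agrees with $\Pi$ on the grid lines is a patchwork, since its restriction to each rectangle has the right mass and uniform margins.

We call the cells \emph{compatible} if there are random variables $\alpha_{j,a}$ on one probability space such that
\[
  (\alpha_{1,a_1},\ldots,\alpha_{d,a_d})\sim C_\ba\quad\text{for every}\ \ba.
\]
In the language of Bell's theorem this array is a local hidden variable model, and Bell inequalities are the linear constraints that its existence imposes on the cells \cite{Fine,Pito}. If the cells are compatible and $N$ is independent of the array, the patchwork is the law of
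\begin{equation}\label{assemble}
  U_j=e_{j,N_j-1}+p_{j,N_j}\,\alpha_{j,N_j},\qquad j=1,\ldots,d.
\end{equation}
Note that this expression is nondecreasing in $N_j$ and in each $\alpha_{j,a}\in[0,1]$.

The patchworks produced by Theorem \ref{thm:iteration} over the grid $E_1\times\cdots\times E_d$ have compatible cells, as the array $(V_{j,I})$ shows. There the shocks never move a component across a grid point. In the next two sections we reach the same conclusion for arbitrary sequences of shock models.

\section{Stability of monotone linkages}\label{sec:stability}

In this section and the next one all objects, including the number $n$ of shocks, depend on an index $\nu$ that we suppress. We write $\xi\approx\xi'$ if $\xi-\xi'\to0$ in probability as $\nu\to\infty$. The norm of $L^2[0,n]$ is denoted by $\|\cdot\|$, and time integrals without limits are over $[0,n]$. For the stochastic calculus that we use, see \cite{ReYo}.

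Let $B$ be a standard Brownian motion on $[0,n]$ under $\PP$. Its increments $\Gamma_i=B_i-B_{i-1}$ will serve as the shocks. We call $g\colon\RR^n\to\RR$ \emph{smooth} if it is bounded and has bounded derivatives of all orders. For a fixed continuous path $x$ and $t\in(i-1,i]$ put
\[
 g_t(x)=\EE\, g\bigl(x_1-x_0,\ldots,x_{i-1}-x_{i-2},\ x_t-x_{i-1}+\sqrt{i-t}\,\Gamma_i,\ \Gamma_{i+1},\ldots,\Gamma_n\bigr)
\]
and $Dg_t(x)=(\partial_ig)_t(x)$, and let $g_0=\EE g(\Gamma)$. In particular $g_n(B)=g(\Gamma)$. If $g$ is nondecreasing, then $Dg_t\geqslant0$ and
\begin{equation}\label{monotone}
  g_t(x)\leqslant g_t(y)\quad\text{whenever the path $y-x$ is nondecreasing.}
\end{equation}

A process $X_t=B_t+\int_0^tq_s\,ds$ is \emph{admissible} if $q$ is progressively measurable and $\|q\|^2\leqslant c$ a.s., with a constant $c$ independent of $\nu$. By Girsanov's theorem, $X$ is a Brownian motion under the equivalent measure $\QQ_X$ given by
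\begin{equation}\label{girsanov}
  \frac{d\PP}{d\QQ_X}=\exp\Bigl(\int q\,dX-\frac12\|q\|^2\Bigr).
\end{equation}
This density has second moment at most $e^c$ under $\QQ_X$, and so has its reciprocal under $\PP$. Therefore convergence to zero in probability, as well as boundedness in probability, means the same under $\PP$ and under $\QQ_X$.

On each unit interval $g_t$ solves the backward heat equation, so It\^o's formula gives
\begin{equation}\label{ito}
  g_t(X)=g_0+\int_0^tDg_s(X)\,dX_s.
\end{equation}
We will also use the standard fact that, for continuous local martingales $S$ starting at zero,
\begin{equation}\label{bracket}
  \sup_t|S_t|\approx0\quad\text{if and only if}\quad\langle S\rangle_n\approx0.
\end{equation}
It follows by writing $S$ as a time-changed Brownian motion, so it is not affected by the growth of $n$.

\begin{lemma}\label{lem:cov}
Let $g$ and $k$ be smooth with values in $[0,1]$, and let $X$ be admissible.
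\begin{description}
 \item[(a)] The $\QQ_X$-expectation of $\|Dg(X)\|^2$ is at most $1$.
 \item[(b)] If $g$ and $k$ are nondecreasing and $\Cov(g(\Gamma),k(\Gamma))\to0$, then $\int Dg_t(X)\,Dk_t(X)\,dt\approx0$.
\end{description}
\end{lemma}

\begin{proof}
By \eqref{ito} and the It\^o isometry, the $\QQ_X$-expectation of $\int Dg_t(X)Dk_t(X)\,dt$ is $\Cov(g(\Gamma),k(\Gamma))$. Taking $k=g$ gives \textbf{(a)}. In \textbf{(b)} the integrand is nonnegative.
\end{proof}

This identity is the usual martingale proof of Harris's inequality. Quantitative versions of that inequality bound the covariance from below in terms of influences; see Talagrand \cite{Tala} and, for an approach by stochastic calculus, Eldan \cite{Elda}. We need a different statement: a perturbation of the shocks that has no effect on a monotone function to first order has no effect at all, even if it is chosen adaptively and is not small.

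\begin{lemma}\label{lem:stability}
Let $g$ be smooth and nondecreasing with values in $[0,1]$. Let $X$ and $Y$ be admissible, with $Y_t=X_t+\int_0^th_s\,ds$. If $\int Dg_t(X)\,|h_t|\,dt\approx0$, then
\[
  \sup_t|g_t(Y)-g_t(X)|\approx0\quad\text{and}\quad\|Dg(Y)-Dg(X)\|\approx0.
\]
\end{lemma}

\begin{proof}
First let $h\geqslant0$. We work under $\QQ_Y$. By \eqref{ito} and $dX=dY-h\,dt$, we have $g_t(Y)-g_t(X)=S_t+R_t$, where
\[
  S_t=\int_0^t\bigl(Dg_s(Y)-Dg_s(X)\bigr)\,dY_s,\qquad R_t=\int_0^tDg_s(X)h_s\,ds.
\]
Here $S$ is a martingale, $R$ is nondecreasing, and $R_n\approx0$. By \eqref{monotone} we have $S\geqslant-R$.

Fix $\delta\in(0,1)$. Let $\sigma$ be the first time at which $R$ reaches $\delta$, or $n$ if there is none. Then $\delta+S_{t\wedge\sigma}$ is a nonnegative martingale with mean $\delta$, so it reaches $\sqrt\delta$ with probability at most $\sqrt\delta$. Consequently
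\[
  \QQ_Y\bigl(\sup_t|S_t|>\sqrt\delta\bigr)\leqslant\sqrt\delta+\QQ_Y(R_n\geqslant\delta).
\]
As $\delta$ is arbitrary, $\sup_t|S_t|\approx0$. This gives the first claim, and the second one follows by \eqref{bracket}. If $h\leqslant0$, the same argument applies to $g_t(X)-g_t(Y)$.

For general $h=h^+-h^-$, put $\widetilde Y_t=X_t+\int_0^th^+_s\,ds$. This process is admissible, and the claims hold for the pair $X,\widetilde Y$. Hence
\[
 \int Dg_t(\widetilde Y)h_t^-\,dt\leqslant\int Dg_t(X)h_t^-\,dt+\|h\|\,\|Dg(\widetilde Y)-Dg(X)\|\approx0.
\]
So the claims also hold for the pair $\widetilde Y,Y$, and the triangle inequality completes the proof.
\end{proof}

\section{Compatibility of the cells}\label{sec:main}

Let $C\in\cS_d$ be a patchwork, with $U$ and $N$ as in its definition, and choose a sequence of shock models whose laws tend to $C$. The plan is to steer the shocks into every cell $\ba$ at once, using the same Brownian motion and one drift for each pair $(j,a)$. Lemma \ref{lem:stability} will show that each component notices only its own drift.

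We write the shocks as nondecreasing functions of $\Gamma_1,\ldots,\Gamma_n$, so that $f_j$ becomes a nondecreasing function of $\Gamma$. Convolve the functions $f_j$ and $\mathbf{1}\{f_j>e_{j,a}\}$, $0<a<k_j$, with one Gaussian kernel. Take it so narrow that each function changes by at most $1/\nu$ in $L^1$ of the law of $\Gamma$. We get smooth nondecreasing functions $F^j$ and $G^{j,a}$ with values in $[0,1]$. Put $G^{j,0}=1$ and $G^{j,k_j}=0$, so that $G^{j,a-1}\geqslant G^{j,a}$ for all $a$.

The grid hyperplanes are $C$-null. So the joint law of all $F^j(\Gamma)$ and $G^{j,a}(\Gamma)$ tends to the joint law of all $U_j$ and $\mathbf{1}\{N_j>a\}$. Let $\cG_i=\{F^i,G^{i,0},\ldots,G^{i,k_i}\}$. By \eqref{nosignal},
\begin{equation}\label{smallcov}
  \Cov\bigl(g(\Gamma),G^{j,a}(\Gamma)\bigr)\to0\quad\text{for}\ g\in\cG_i,\ j\neq i.
\end{equation}

Fix constants $\eta,K>0$ independent of $\nu$, and put
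\[
  H^{j,a}=\eta+G^{j,a-1}-G^{j,a},\qquad b^{j,a}_t(x)=\frac{DH^{j,a}_t(x)}{H^{j,a}_t(x)}.
\]
This is the drift of the Doob transform, or F\"ollmer drift \cite{Foll}, that reweights the shocks by $H^{j,a}$. For small $\eta$ this nearly conditions the $j$th component on its $a$th interval. We have $|b^{j,a}|\leqslant(DG^{j,a-1}+DG^{j,a})/\eta$. So \eqref{smallcov} and Lemma \ref{lem:cov}\textbf{(b)} give, for every admissible $X$, all $g\in\cG_i$ and all $j\neq i$,
\begin{equation}\label{orthogonal}
 \int Dg_t(X)\,|b^{j,a}_t(X)|\,dt\approx0,\qquad\int|b_t^{i,a'}(X)\,b_t^{j,a}(X)|\,dt\approx0.
\end{equation}

For a finite family of real numbers, let $\pi$ denote the point of its convex hull that is nearest to zero. This is a Lipschitz function of the family, and its absolute value is no greater than that of any member. Consider the system, indexed by all $\ba$ and all pairs $(j,a)$,
\begin{equation}\label{system}
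  X^\ba_t=B_t+\sum_{j=1}^d\int_0^th^{j,a_j}_s\,ds,\qquad
  h^{j,a}_t=\pi\bigl(b^{j,a}_t(X^\ba):a_j=a\bigr).
\end{equation}
For each $\nu$ its coefficients are bounded, nonanticipating, and Lipschitz in the supremum norm of the paths. So Picard iteration gives a unique adapted solution.

Let $\tau$ be the first time at which $\sum_{j,a}\int_0^t(h_s^{j,a})^2\,ds$ reaches $K$, or $n$ if there is none. We replace all $h^{j,a}$ by zero after $\tau$ and redefine $X^\ba$ by the first equation of \eqref{system}. The second equation then holds up to time $\tau$, while
\begin{equation}\label{dominated}
  |h_t^{j,a_j}|\leqslant|b_t^{j,a_j}(X^\ba)|\quad\text{for all}\ t,\ j\ \text{and}\ \ba.
\end{equation}
The processes $X^\ba$ are now admissible, and so are the processes
\[
  Y^{j,a}_t=B_t+\int_0^th_s^{j,a}\,ds.
\]
Put $V_{j,a}=F^j_n(Y^{j,a})$. These variables will provide the required array.

\begin{lemma}\label{lem:local}
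For all $\ba$ and $i$ we have
\begin{description}
 \item[(a)] $F^i_n(X^\ba)\approx V_{i,a_i}$;
 \item[(b)] $\displaystyle\int_0^\tau\bigl(h_t^{i,a_i}-b_t^{i,a_i}(X^\ba)\bigr)^2\,dt\approx0$.
\end{description}
\end{lemma}

\begin{proof}
Write $X=X^\ba$ and $Y=Y^{i,a_i}$. The derivative of $Y-X$ is $-\sum_{j\neq i}h^{j,a_j}$. By \eqref{dominated} and \eqref{orthogonal}, Lemma \ref{lem:stability} applies to this pair and to every $g\in\cG_i$. The choice $g=F^i$ gives \textbf{(a)}.

By linearity, the conclusions of that lemma also hold for $H=H^{i,a_i}$. For $b=b^{i,a_i}$ we get
\[
 \|b(X)-b(Y)\|\leqslant\frac{\|DH(X)-DH(Y)\|}{\eta}+\frac{\|DH(Y)\|}{\eta^2}\,\sup_t|H_t(X)-H_t(Y)|\approx0,
\]
since $\|DH(Y)\|$ is bounded in probability by Lemma \ref{lem:cov}\textbf{(a)}. The process $Y$ is the same for all multi-indices $\ba'$ with $a_i'=a_i$. So $\|b(X^{\ba'})-b(X^\ba)\|\approx0$ for all of them. Up to time $\tau$ the number $h_t^{i,a_i}$ lies in the convex hull of the numbers $b_t(X^{\ba'})$, and \textbf{(b)} follows.
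\end{proof}

Next we identify the law of the steered shocks. Define a measure $\mu_{\ba,\eta}$ on $[0,1]^d$ by
\[
  \int\chi\,d\mu_{\ba,\eta}=\EE\Bigl[\chi(U)\prod_{j=1}^d\frac{\eta+\mathbf{1}\{N_j=a_j\}}{\eta+p_{j,a_j}}\Bigr].
\]
It is a probability measure because the $N_j$ are independent. Put $k=k_1+\cdots+k_d$ and $\kappa=(1+1/\eta)^d$.

\begin{lemma}\label{lem:law}
For every $\ba$ and every continuous $\chi\colon[0,1]^d\to[0,1]$,
\[
 \limsup_{\nu\to\infty}\Bigl|\EE\chi(V_{1,a_1},\ldots,V_{d,a_d})-\int\chi\,d\mu_{\ba,\eta}\Bigr|\leqslant\frac{\kappa k^2}{K\eta^2}.
\]
\end{lemma}

\begin{proof}
Write $X=X^\ba$, $\QQ=\QQ_X$, $L=d\PP/d\QQ$, $b^j=b^{j,a_j}(X)$, and $q=\sum_jh^{j,a_j}$. Put
\[
  \Lambda_t=\prod_{j=1}^d\frac{H^{j,a_j}_t(X)}{H_0^{j,a_j}},
\]
so that $0<\Lambda_t\leqslant\kappa$. By \eqref{girsanov}, \eqref{ito} and It\^o's formula,
\begin{align*}
  \log L&=\int_0^\tau q\,dX-\frac12\int_0^\tau q^2\,dt,\\
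  \log\Lambda_\tau&=\int_0^\tau\sum_jb^j\,dX-\frac12\int_0^\tau\sum_j(b^j)^2\,dt.
\end{align*}
Lemma \ref{lem:local}\textbf{(b)} gives $\int_0^\tau(q-\sum_jb^j)^2\,dt\approx0$. So the difference of the stochastic integrals tends to zero in probability, by \eqref{bracket}. The same holds for the other two integrals, because $\|q\|$ is bounded and the mixed products $b^ib^j$ are negligible by \eqref{orthogonal}. Thus $L\approx\Lambda_\tau$. Both are bounded in $L^2(\QQ)$, so
\begin{equation}\label{density}
  \EE_\QQ|L-\Lambda_\tau|\to0.
\end{equation}

We now estimate the probability of stopping. By Lemma \ref{lem:cov}\textbf{(a)}, the event $\{\|b^j\|^2\geqslant K/k\}$ has $\QQ$-probability at most $k/(K\eta^2)$. By \eqref{dominated} and \eqref{density},
\[
  \PP\bigl(\|h^{j,a_j}\|^2\geqslant K/k\bigr)\leqslant\frac{\kappa k}{K\eta^2}+o(1).
\]
Since $\ba$ was arbitrary, this holds for each of the $k$ pairs $(j,a)$. If $\tau<n$, one of these $k$ events occurs. Hence $\limsup\PP(\tau<n)\leqslant\kappa k^2/(K\eta^2)$.

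Finally, let $\xi=\chi(F^1_n(X),\ldots,F^d_n(X))$. By \eqref{density},
\[
 \EE\xi\leqslant\EE_\QQ\bigl[\xi L\,\mathbf{1}\{\tau=n\}\bigr]+\PP(\tau<n)\leqslant\EE_\QQ[\xi\Lambda_n]+\PP(\tau<n)+o(1).
\]
Under $\QQ$ the unit increments of $X$ have the law of $\Gamma$, so $\EE_\QQ[\xi\Lambda_n]\to\int\chi\,d\mu_{\ba,\eta}$. By Lemma \ref{lem:local}\textbf{(a)}, $\xi\approx\chi(V_{1,a_1},\ldots,V_{d,a_d})$. This proves the upper estimate. The lower one follows by replacing $\chi$ with $1-\chi$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\geqslant2$, and let $C$ be a patchwork of $\Pi$ over a finite grid in $[0,1]^d$. If $C\in\cS_d$, then the cells of $C$ are compatible.
\end{theorem}

\begin{proof}
The laws of the arrays $(V_{j,a})$ lie in the compact space of probability measures on $[0,1]^k$. Take subsequential weak limits, first as $\nu\to\infty$, then as $K\to\infty$, and finally as $\eta\to0$. By Lemma \ref{lem:law}, after the first two steps the margin indexed by $\ba$ is $\mu_{\ba,\eta}$, simultaneously for all $\ba$. As $\eta\to0$, this measure tends to the law of $U$ given $N=\ba$. So, if $(V_{j,a})$ has the final limit law, the variables $\alpha_{j,a}=(V_{j,a}-e_{j,a-1})/p_{j,a}$ show that the cells are compatible.
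\end{proof}

\begin{corollary}\label{cor:chsh}
Suppose that $C\in\cS_2$ agrees with $\Pi$ along one vertical and one horizontal line through the interior of the unit square. Then the Blomqvist coefficients $\beta_{ab}=4C_{ab}(\frac12,\frac12)-1$ of its four cells satisfy
\[
  \beta_{11}+\beta_{12}+\beta_{21}-\beta_{22}\leqslant2.
\]
In particular, the copula \eqref{box} is not a limit of laws of shock models.
\end{corollary}

\begin{proof}
Let $s_a$ and $t_b$ be the signs of $\alpha_{1,a}-\frac12$ and $\alpha_{2,b}-\frac12$. Then $\beta_{ab}=\EE s_at_b$, and $s_1(t_1+t_2)+s_2(t_1-t_2)\leqslant2$, as in \cite{CHSH}. For \eqref{box} the left-hand side equals $3$.
\end{proof}

Flipping a variable preserves both patchworks and compatibility. So Theorem \ref{thm:main} also holds for limits of reflected models, in which a fixed set of components is nonincreasing in all the shocks.

Recall that $D$ is an \emph{extreme-value copula} if $D(u_1^t,\ldots,u_d^t)=D(\bu)^t$ for all $t>0$. For such cells there is no further obstruction. The proof uses the Poisson construction of max-infinitely divisible laws \cite{BaRe}.

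\begin{theorem}\label{thm:ev}
A patchwork whose cells are extreme-value copulas belongs to $\cS_d$ if and only if its cells are compatible.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{thm:main}. For sufficiency, take a Poisson number, with mean $m$, of independent copies of the array $(\alpha_{j,a})$. Let $\xi_{j,a}$ be the $m$th power of the maximum of their $(j,a)$ entries, an empty maximum being zero. The distribution function of $(\xi_{1,a_1},\ldots,\xi_{d,a_d})$ is
\[
  \exp\bigl(-m(1-C_\ba(\bu)^{1/m})\bigr),
\]
which tends to $C_\ba(\bu)$ as $m\to\infty$.

Round the entries of the copies to a finite subset of $[0,1]$. The numbers of copies that take the various possible values are independent Poisson variables, and the resulting $\xi_{j,a}$ are nondecreasing functions of these numbers. So \eqref{assemble}, with $\xi$ in place of $\alpha$, defines a shock model. Its law tends to the patchwork when we first refine the rounding and then let $m\to\infty$.
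\end{proof}

\textbf{Remark.} For arbitrary cells, \eqref{assemble} shows that a patchwork belongs to $\cS_d$ if the array $(\alpha_{j,a})$ can be chosen with its copula in $\cS_k$. We do not know whether this stronger condition is necessary. The variables $V_{j,a}$ constructed above need not be monotone functions of the increments of $B$.

\section{Dependence properties of bivariate patchworks}\label{sec:properties}

We first explain why association does not detect the obstruction. Call a set of laws on $[0,1]^2$ \emph{order-convex} if it contains all mixtures of any two of its members that are comparable in the usual stochastic order.

\begin{proposition}\label{prop:convex}
If an order-convex set contains the conditional laws of a bivariate patchwork on the rectangles of its grid, then it contains the patchwork. In particular, a bivariate patchwork with associated cells is associated.
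\end{proposition}

\begin{proof}
Let $\mu_{ab}$ be the conditional laws. For fixed $a$ they have the same first margin, and their second coordinates lie in consecutive intervals. Coupling the first coordinates to be equal shows that any mixture of $\mu_{a1},\ldots,\mu_{a,b-1}$ is stochastically smaller than $\mu_{ab}$. By induction on $b$, the set contains the conditional law $\mu_a$ given $N_1=a$. The laws $\mu_a$ all have a uniform second margin, and their first coordinates lie in consecutive intervals. The same argument applied to them gives the patchwork.

The associated laws form an order-convex set. Indeed, for $\mu=t\mu_1+(1-t)\mu_0$,
\[
 \Cov_\mu(f,g)=t\Cov_{\mu_1}(f,g)+(1-t)\Cov_{\mu_0}(f,g)+t(1-t)\,\delta_f\delta_g,
\]
where $\delta_f=\int f\,d(\mu_1-\mu_0)\geqslant0$ if $f$ is nondecreasing and $\mu_1$ dominates $\mu_0$.
\end{proof}

\textbf{Remark.} By Proposition \ref{prop:convex}, the copula \eqref{box} satisfies every inequality $\Psi(\mu)\geqslant0$ that holds for shock models and in which $\Psi$ is concave along segments joining stochastically ordered laws. This concavity is what allows a proof by conditioning on one shock at a time, so no family of such inequalities describes $\cS_2$.

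Gladkov's inequality \cite{Glad} is of this type. It concerns upper sets whose pairwise intersections all equal one core. It states that $c_0c_1\geqslant\sum_{i<j}a_ia_j$, where $c_1$ is the mass of the core, $c_1+a_i$ is the mass of the $i$th set, and $c_0$ is the mass outside their union. In a monotone coupling, let the mass $x_i$ move from outside into the $i$th set minus the core, the mass $y_i$ from there into the core, and the mass $w$ from outside into the core. Along the corresponding segment, $c_0c_1-\sum_{i<j}a_ia_j$ is a quadratic polynomial with leading coefficient
\[
 -\Bigl(w+\sum_ix_i\Bigr)\Bigl(w+\sum_iy_i\Bigr)-\sum_{i<j}(x_i-y_i)(x_j-y_j)\leqslant0.
\]

The four conditional laws of \eqref{box} are stochastically increasing in $(a,b)$, but they admit no simultaneous monotone coupling. This distinction was studied by Fill and Machida \cite{FiMa}.
\medskip

We now take as cells the symmetric Marshall--Olkin, or Cuadras--Aug\'e, copulas
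\[
  K_r(u,v)=(uv)^{1-r}\min\{u,v\}^r,\qquad r\in[0,1].
\]
They range from $K_0=\Pi$ to $K_1=M$, and each of them is the law of a shock model.

\begin{theorem}\label{thm:ca}
Let $C$ be a bivariate patchwork with cells $C_{ab}=K_{r_{ab}}$. Then $C$ is associated, and the following are equivalent:
\begin{description}
 \item[(a)] $C\in\cS_2$;
 \item[(b)] $C$ is the law of a shock model;
 \item[(c)] there are Borel sets $S_a,S'_b\subset\RR$, each of Lebesgue measure one, with $\lambda(S_a\cap S'_b)=r_{ab}$ for all $a,b$.
\end{description}
For a $2\times2$ grid these conditions are equivalent to
\begin{equation}\label{chsh}
  r_{11}+r_{12}+r_{21}+r_{22}-2\min_{a,b}r_{ab}\leqslant2.
\end{equation}
\end{theorem}

\begin{proof}
Association follows from Proposition \ref{prop:convex}, and \textbf{(b)} implies \textbf{(a)}.

Assume \textbf{(a)} and take the array given by Theorem \ref{thm:main}. For sets of indices $(I,J)\neq(\emptyset,\emptyset)$ the numbers
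\[
 \frac1t\,\PP\bigl(\{a:\alpha_{1,a}>1-t\}=I,\ \{b:\alpha_{2,b}>1-t\}=J\bigr)
\]
lie in $[0,1]$. Let $w_{IJ}$ be their limits along a suitable sequence $t\downarrow0$. The upper tail dependence coefficient of $K_r$ is $r$, so
\begin{equation}\label{weights}
 \sum_{I\ni a}\sum_Jw_{IJ}=1,\qquad\sum_I\sum_{J\ni b}w_{IJ}=1,\qquad\sum_{I\ni a}\sum_{J\ni b}w_{IJ}=r_{ab}.
\end{equation}
Choose disjoint intervals of lengths $w_{IJ}$. Let $S_a$ be the union of those with $a\in I$, and $S_b'$ the union of those with $b\in J$. This gives \textbf{(c)}.

Assume \textbf{(c)}. The measures of the atoms generated by the sets form a nonnegative solution of \eqref{weights}. For $w_{IJ}>0$ take independent shocks $Z_{IJ}$ with distribution functions $u^{w_{IJ}}$ on $[0,1]$. Let $\alpha_{1,a}$ be the maximum of those with $a\in I$, and $\alpha_{2,b}$ the maximum of those with $b\in J$. The pair $(\alpha_{1,a},\alpha_{2,b})$ has law $K_{r_{ab}}$, and \eqref{assemble} gives \textbf{(b)}.

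For a $2\times2$ grid we may relabel the sets so that $r_{22}$ is the smallest entry. The indicators $s_a,t_b$ of $S_a,S_b'$ satisfy $s_1t_1+s_1t_2+s_2t_1-s_2t_2\leqslant s_1+t_1$, and integration gives \eqref{chsh}. Conversely, put $c=1-r_{22}$, $x=r_{11}-r_{22}$, $y=r_{12}-r_{22}$, and $z=r_{21}-r_{22}$. Then $x,y,z\in[0,c]$, and \eqref{chsh} reads $x+y+z\leqslant2c$. To each of the intervals
\begin{align*}
 S_1&=[0,c],& S_2&=[2c-x-z,\,3c-x-z],\\
 S_1'&=[c-x,\,2c-x],& S_2'&=[y-c,\,y]
\end{align*}
add the same interval of length $r_{22}$, disjoint from all four. The resulting sets satisfy \textbf{(c)}.
\end{proof}

For the last result we need a theorem of Jan{\ss}en, Neblung, and Stoev \cite{JaNeSt}. It states that deciding whether a given symmetric rational matrix with unit diagonal is the matrix of pairwise upper tail dependence coefficients of some copula is NP-complete. The corresponding result for correlation polytopes is due to Pitowsky \cite{Pito}. These results concern a growing number of variables, whereas the following statements concern only two.

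\begin{corollary}\label{cor:hard}
\begin{description}
 \item[(a)] Given a rational matrix $(r_{ab})$ with entries in $[0,1]$, it is NP-complete to decide whether the patchwork with cells $K_{r_{ab}}$ over the equidistant grid belongs to $\cS_2$.
 \item[(b)] For every $m$ there is an associated copula $C\notin\cS_2$ with the following property: on any $m$ vertical lines, $C$ agrees with a copula that is the law of a shock model.
 \item[(c)] The set $\cS_2$ is nowhere dense in the set of associated bivariate copulas with the uniform metric.
\end{description}
\end{corollary}

\begin{proof}
\textbf{(a)} A basic nonnegative solution of the linear system \eqref{weights} is a certificate of polynomial size, so the problem is in NP. Let $(r_{ab})$ be symmetric with unit diagonal. In condition \textbf{(c)} of Theorem \ref{thm:ca} we then have $S_a'=S_a$ up to null sets. The two constructions in the proof of that theorem, applied to a single family of variables, show that such sets exist if and only if $(r_{ab})$ is a matrix of tail dependence coefficients. So the problem is NP-hard by \cite{JaNeSt}.

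\textbf{(b)} Let $(H_{ab})$ be a Sylvester--Hadamard matrix of order $k\geqslant4m^2$. Its entries are $\pm1$, their sum is $k$, and its operator norm is $\sqrt k$. Let $C$ be the equidistant patchwork with $r_{ab}=(1+H_{ab})/(2m)$. If there were sets as in Theorem \ref{thm:ca}, the Cauchy--Schwarz inequality would give
\[
 \frac{k^2+k}{2m}=\sum_{a,b}H_{ab}r_{ab}\leqslant\sqrt k\int\Bigl(\sum_a\mathbf{1}_{S_a}\Bigr)^{1/2}\Bigl(\sum_b\mathbf{1}_{S_b'}\Bigr)^{1/2}d\lambda\leqslant k^{3/2},
\]
which is false. So $C\notin\cS_2$.

By \eqref{patch}, the values of $C$ on $m$ vertical lines involve at most $m$ indices $a$. Replace $r_{ab}$ by zero for all the other indices $a$. Choose disjoint sets $S_a$ of measure one and a subset of measure $1/m$ in each of them. Let $S_b'$ be the union of the subsets for which the new $r_{ab}$ is positive, completed to measure one outside $\bigcup_aS_a$. By Theorem \ref{thm:ca} the new patchwork is the law of a shock model.

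\textbf{(c)} Let $D$ be an associated copula. Use the grid $0,1-2\varepsilon,1-\varepsilon,1$ on both axes. Put $C_{11}=D$ and $C_{22}=C_{23}=C_{32}=M$, and let all the other cells be $\Pi$. This patchwork is associated by Proposition \ref{prop:convex}, and it tends to $D$ as $\varepsilon\to0$. Its cells are not compatible, since the three copies of $M$ would force $\alpha_{1,3}=\alpha_{2,3}$. So it lies outside $\cS_2$ by Theorem \ref{thm:main}. As $\cS_2$ is closed, the claim follows.
\end{proof}

\end{document}
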